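# Sharp error of constant step-size stochastic approximation across the delay margin

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study stochastic approximation with constant step size $\alpha$ and a delay $d$ of order $1/\alpha$. Mahajan, Niculescu and Vidyasagar stated that the long-run mean-square error is $\mathcal O(\alpha)$ when the associated delay-differential equation (DDE) is globally asymptotically stable. We show that this rate fails at the delay margin, even for gradient descent on a strongly convex function, and we find the law that replaces it. One explicit distribution describes the squared error, averaged over an oscillation, below, at and above the margin. No relation is imposed between the step size and the small distance to the margin. At the margin the mean-square error has exact order $\alpha^{1/(k+1)}$, where $k$ is the index of the first nonzero Lyapunov coefficient. The noise is a general martingale difference sequence, and stability of the iterates is derived from a condition on the DDE.**

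***Index Terms*— stochastic approximation; time-delay systems; delay margin; Hopf bifurcation**

## I. Introduction

Stochastic approximation locates a zero of a function from noisy evaluations [1], [2]. When some or all of the evaluations arrive $d$ steps late, the constant step-size iteration becomes

$$\theta_{n+1}=\theta_n+\alpha\big[f(\theta_n,\theta_{n-d})+\xi_{n+1}\big],\qquad n\ge0, \tag{1}$$

where $\theta_n\in\mathbb R^p$ and $\{\xi_n\}$ is the noise. In the *single-delay* case, $f$ depends only on its second argument.

Mahajan, Niculescu and Vidyasagar [3] observed that, for $\alpha d=\tau$, such iterates follow the DDE

$$\dot x(t)=f\big(x(t),x(t-\tau)\big). \tag{2}$$

Their main theorem assumes that the origin is globally asymptotically stable for (2) and that the iterates are uniformly square integrable. It asserts that

$$\limsup_{n\to\infty}\mathbb E|\theta_n|^2\in\mathcal O(\alpha),\qquad \limsup_{n\to\infty}\mathbb P(|\theta_n|>\varepsilon)\in\mathcal O(\alpha). \tag{3}$$

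This does not describe how the error grows as $\alpha d$ approaches the value at which (2) loses stability.

We make two contributions. First, we replace the assumption on the iterates by a condition on (2) in the spirit of Borkar and Meyn [4], a direction suggested in [3]. We then prove (3) under local exponential stability and identify its constant. Asymptotic stability alone is not sufficient.

Second, and mainly, we determine the error across the stability boundary. Let $\mu$ be the signed distance from $\alpha d$ to the boundary, normalized as in Sec. II and positive on the unstable side. The mean-square error has exact order

$$\frac{\alpha}{|\mu|+\alpha^{k/(k+1)}}+\mu_+^{1/k}$$

uniformly as $(\alpha,\mu)\to0$. For the error averaged over one oscillation, we obtain the leading constant and the limiting distribution.

Finite-time bounds for delayed updates, such as [5], [6], require $\alpha d$ to be below a small constant. The linear stability threshold, and stochastic DDE models of the iteration, are studied in [7], [8]. The constant we obtain in the exponentially stable case is the one predicted by the linear stochastic DDE [9]. Without delay, steady-state limits are known for contractive iterations [10], [11] and at flat minima [12]. Hofmann [13] computes a crossover for a diffusion normal form at the period-doubling threshold of undelayed gradient descent.

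Reducing a noisy system near a bifurcation to an amplitude diffusion is a classical idea. The closest rigorous results are those of Lingala and Namachchivaya [14] for critical DDEs with white noise, and of Aleandri and Dai Pra [15] for diffusions at a Hopf point. Both concern bounded intervals of rescaled time. Blömker and Hairer [16] treat invariant measures of stochastic PDEs when the noise is tied to the distance from the bifurcation. Here $n\to\infty$ comes first, $\alpha$ and $\mu$ vanish independently, and $k$ is arbitrary. The noise need not be Markovian or have moments of order above two. We are not aware of an earlier result of this kind for (1).

Sec. II gives an example and the facts we need about DDEs. Sec. III contains the main theorem and its proof. Sec. IV verifies the hypotheses for delayed gradient descent, and Sec. V concludes.

## II. A Motivating Example and Background

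**Example 1** Let $p=1$, let the $\xi_n$ be i.i.d. $\mathcal N(0,\Sigma)$, and consider

$$\theta_{n+1}=\theta_n+\alpha[-F'(\theta_{n-d})+\xi_{n+1}],\qquad F'(\theta)=\theta-\frac{\theta^3}{2(1+\theta^2)}.$$

Here $7/16\le F''\le1$, and the delay margin is $\pi/2$. Write $\alpha d=\frac\pi2(1+\eta)$. We will show that, as $(\alpha,\eta)\to0$, the long-run mean-square error over one oscillation is asymptotic to

$$\frac{2\alpha\Sigma}{\pi|\eta|}\ \text{ if }\frac{\eta}{\sqrt\alpha}\to-\infty,\qquad \frac4\pi\sqrt{\frac{\alpha\Sigma}{3}}\ \text{ if }\frac{\eta}{\sqrt\alpha}\to0,\qquad \frac{4\eta}3\ \text{ if }\frac{\eta}{\sqrt\alpha}\to+\infty. \tag{4}$$

At $\eta=0$ all assumptions of [3] hold (see Sec. IV), yet the first bound in (3) fails.

In general, we fix $\tau>0$ and put $\eta=\alpha d/\tau-1$. We assume that $f$ is Lipschitz and $f(0,0)=0$. Let $\mathcal B$ be the space of bounded Borel maps $[-\tau,0]\to\mathbb R^p$ with the supremum norm $\|\cdot\|$, and write $x_t=x(t+\cdot)\in\mathcal B$. Let $\Phi^\eta_t$ be the semiflow of

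$$\dot x(t)=(1+\eta)f\big(x(t),x(t-\tau)\big). \tag{5}$$

Up to a change of time unit, (5) is the DDE with delay $\alpha d$.

When $f$ is differentiable at the origin, let $A_0,A_1$ be its partial Jacobians there, and let $\Delta(\lambda)=\lambda I-A_0-A_1e^{-\lambda\tau}$. The linearization of (2) has semigroup $S_t$ and fundamental matrix $K$, with $K(0)=I$ and $K(t)=0$ for $t<0$. The following hypothesis places $\tau$ on the stability boundary.

**(H1)** $f$ is $C^\infty$ near the origin. The function $\det\Delta$ has simple zeros $\pm i\omega$, $\omega>0$, and its other zeros have negative real parts.

Choose a column $v$ and a row $\psi$ with $\Delta(i\omega)v=0$, $\psi\Delta(i\omega)=0$, $|v|^2=\frac12$ and $\psi\Delta'(i\omega)v=1$. Define

$$z(\phi)=\psi\phi(0)+\psi A_1\!\int_{-\tau}^0\! e^{-i\omega(t+\tau)}\phi(t)\,dt,\qquad P\phi=2\operatorname{Re}\big(z(\phi)e^{i\omega\cdot}v\big).$$

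By [17, Ch. 7], $P$ is a projection commuting with $S_t$, and $S_t(I-P)$ decays exponentially. This extends from continuous segments to $\mathcal B$, because segments are continuous after time $\tau$. If the linearized equation is forced by $g(t)$, differentiation gives

$$\tfrac{d}{dt}z(x_t)=i\omega z(x_t)+\psi g(t). \tag{6}$$

**(H2)** $a:=\operatorname{Re}(i\omega\psi v)\neq0$. We set $\mu=a\eta$.

**(H3)** On the center manifold of (2) there is a coordinate $\tilde z=z+\mathcal O(|z|^2)$ such that $\frac{d}{dt}|\tilde z|=-\ell|\tilde z|^{2k+1}+\mathcal O(|\tilde z|^{2k+2})$, for some integer $k\ge1$ and some $\ell>0$.

For a single delay, $\psi v=1/(1+i\omega\tau)$, so (H2) always holds with $a>0$. The case $a<0$ covers boundaries at which increasing the delay is stabilizing. If the origin is stable, (H3) says only that some Lyapunov coefficient is nonzero. Generically $k=1$, and a formula for $\ell$ is given in [18, Ch. X].

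Under (H1), fix $T>\tau+2\pi/\omega$ such that $\chi=e^{i\omega T}$ is not a root of unity and $S=S_T$ has norm at most $\frac14$ on the range of $I-P$. The next lemma is a Poincaré normal form. We need it on a full neighborhood of the origin, since noise moves the iterates off the center manifold.

**Lemma 1** *Under (H1)–(H3), there is a continuous polynomial $W:\mathcal B\to\mathbb C$, depending affinely on $\eta$, such that for small $\phi$ and $\eta$ we have $W(\phi)=z(\phi)+\mathcal O(\|\phi\|^2+|\eta|\|\phi\|)$ and*

$$|W(\Phi^\eta_T\phi)|=|W(\phi)|\,e^{T(\mu-\ell|W(\phi)|^{2k})}+\mathcal O\big(\|\phi\|^{2k+2}+|\eta|\|\phi\|^2+\eta^2\|\phi\|\big). \tag{7}$$

PROOF Let $\Pi$ be a continuous complex-valued polynomial on $\mathcal B$, homogeneous of degree $j$. We claim that there are a polynomial $H$ of the same kind and a constant $c$, which is zero for even $j$, such that

$$H\circ S-\chi H=\Pi-c\,z|z|^{j-1}. \tag{8}$$

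The part $\Pi'=\Pi-\Pi\circ P$ satisfies $|\Pi'(S^m\phi)|\le C4^{-m}\|\phi\|^j$. It is therefore matched by $H=-\sum_{m\ge0}\chi^{-m-1}\Pi'\circ S^m$. The part $\Pi\circ P$ is a combination of monomials $z^{q}\bar z^{j-q}$. The left side of (8) multiplies such a monomial by $\chi^{2q-j}-\chi$, which vanishes only for $z|z|^{j-1}$. This proves the claim.

The map $(\eta,\phi)\mapsto\Phi_T^\eta\phi$ is smooth near the origin, and $z\circ S=\chi z$. Start from $z$ and use (8) to remove the defects of degrees $2,\dots,2k+1$ in turn. This gives $W_0=z+\mathcal O(\|\phi\|^2)$ and constants $c_j$ with

$$W_0\circ\Phi^0_T=\chi W_0\exp\Big(T\sum_{j=1}^kc_j|W_0|^{2j}\Big)+\mathcal O(\|\phi\|^{2k+2}).$$

Along a small nonzero solution on the center manifold, (H3) gives $\rho_m:=|W_0(x_{mT})|\sim(2k\ell mT)^{-1/(2k)}$ and $\|x_{mT}\|\le C\rho_m$. If $j\le k$ and $c_1,\dots,c_{j-1}$ have zero real part, the last display gives $\rho_m^{-2j}/m\to-2jT\operatorname{Re}c_j$. By induction, $\operatorname{Re}c_j=0$ for $j<k$, and $\operatorname{Re}c_k=-\ell$.

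By (6), the term of $W_0\circ\Phi_T^\eta$ that is linear in both $\eta$ and $\phi$ is $\eta\Pi(\phi)$, where

$$\Pi(\phi)=\int_0^Te^{i\omega(T-t)}\psi\dot x(t)\,dt,\qquad x_t=S_t\phi.$$

The coefficient of $z$ in $\Pi\circ P$ is $\chi Ti\omega\psi v$. Take $H$ from (8) with $j=1$ and set $W=W_0-\eta H$. This adds $T\eta\,i\omega\psi v$ to the exponent, with error $\mathcal O(|\eta|\|\phi\|^2+\eta^2\|\phi\|)$. Taking moduli gives (7). ∎

From now on we redefine $W=z$ outside the unit ball, so that $|W(\phi)|\le C\|\phi\|$ on all of $\mathcal B$.

## III. Error Analysis Across the Delay Margin

Consider any sequence of instances of (1) along which $(\alpha,\eta)\to0$. All asymptotic notation refers to this limit. The noise and the square-integrable initial data may vary along the sequence. Write $[\![\theta_n]\!]=\max_{0\le j\le d}|\theta_{n-j}|$. The constants and functions in the following assumptions are common to all instances.

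**(A1)** $f(0,0)=0$.

**(A2)** $f$ is globally Lipschitz.

**(A3)** The iterates and noise are adapted to a filtration $\{\mathcal F_n\}$, with $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[|\xi_{n+1}|^2\mid\mathcal F_n]\le C_\xi(1+[\![\theta_n]\!]^2)$.

**(A4)** The origin is stable for (2) and attracts every solution.

**(A5′)** There are $R_1,T_1$ such that $\|\Phi^0_{T_1}\phi\|\le\frac12\|\phi\|$ for all continuous $\phi$ with $\|\phi\|\ge R_1$.

For exact constants we also use the following assumption.

**(A6)** Let $\tilde\xi_{n+1}=\xi_{n+1}/(1+[\![\theta_n]\!])$. There are a matrix $\Sigma$ and a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that, for all $n$ and all $\Lambda>0$,

$$\big|\mathbb E[\xi_{n+1}\xi_{n+1}^\top\mid\mathcal F_n]-\Sigma\big|\le\varpi([\![\theta_n]\!]),\qquad \mathbb E\big[|\tilde\xi_{n+1}|^2\mathbb 1\{|\tilde\xi_{n+1}|>\Lambda\}\mid\mathcal F_n\big]\le\varpi(1/\Lambda).$$

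**Remark 1** Assumption (A5′) takes the place of the uniform integrability assumption (A5) of [3]. By continuous dependence, it holds if $f(c\,\cdot)/c$ converges as $c\to\infty$ to a field whose DDE is globally asymptotically stable. Both (A4) and (A5′) concern only the reference delay $\tau$. At the actual delay $\alpha d$, the origin may be unstable.

**Remark 2** The proof in [3] uses a single time in which all small solutions halve their norm [3, Remark 2]. This amounts to local exponential stability, which does not follow from (A4).

Let $h=\tau/d$, so that $\alpha=(1+\eta)h$, and let $\Theta(t)=\theta_{\lfloor t/h\rfloor}$. For a fixed $T\ge\tau$, put $N=\lceil T/h\rceil$ and $\Psi_\eta=\Phi_T^\eta$. Given an offset $0\le n_0<N$, define

$$Y_m=\Theta_{(n_0+mN)h}\in\mathcal B,\qquad D_m=Y_{m+1}-\Psi_\eta Y_m .$$

We use the following conventions.

- The index $m$ is usually dropped, and a superscript $+$ denotes the index $m+1$.
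- $\mathbb E_m$ denotes expectation given $\mathcal F_{n_0+mN}$, and $\overline{\mathbb E}X=\limsup_m\mathbb EX_m$.
- The constants $c,C>0$ may change from line to line. They and all error terms are uniform in $m$ and $n_0$, and the estimates hold for small $\alpha$ and $|\eta|$.

In the next lemma, time is shifted so that the block starts at $0$. We let $x$ solve (5) with $x_0=Y$, and put $e=\Theta-x$ and $e_*=\sup_{[0,Nh]}|e|$.

**Lemma 2** *Assume (A1)–(A3), and let $X=e_*+\|D\|$.*

1. *$\mathbb E_mX^2\le C\alpha(1+\|Y\|^2)$.*
2. *Under (A6), $\mathbb E_m[X^2\mathbb 1\{X>\Lambda\sqrt\alpha(1+\|Y\|)\}]\le o(\alpha)(1+\|Y\|^2)$ whenever $\Lambda\to\infty$.*
3. *If $f$ is $C^2$ near the origin and $\|Y\|$ is small, then $\|\mathbb E_mD\|\le C\alpha$.*
4. *If in addition (A6) holds and $\|Y\|\to0$, then $\mathbb E_m\xi_j\xi_j^\top\to\Sigma$ uniformly in $1\le j\le N$. Moreover, $\mathbb E_m\|D-\Xi_{Nh}\|^2=o(\alpha)$, where $\Xi(t)=\alpha\sum_{j=1}^NK(t-jh)\xi_j$.*

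PROOF Let $M(t)=\alpha\sum_{1\le j\le t/h}\xi_j$ and $M_*=\sup_{[0,Nh]}|M|$. Then

$$\Theta(t)=\Theta(0)+(1+\eta)\int_0^tf\big(\Theta(t'),\Theta(t'-\tau)\big)\,dt'+M(t)+\mathcal O\Big(\alpha\sup_{[-\tau,t]}|\Theta|\Big).$$

Doob's and Gronwall's inequalities give $\mathbb E_mM_*^2\le C\alpha(1+\|Y\|^2)$. Since $\|x_{Nh}-x_T\|\le C\alpha\|Y\|$, Gronwall's inequality also gives, pathwise,

$$\sup_{[-\tau,Nh]}|\Theta|\le C(\|Y\|+M_*),\qquad X\le C(M_*+\alpha\|Y\|). \tag{9}$$

This proves 1).

For 2), fix a large $L$. Let $M'$ be formed like $M$ from the conditionally centered versions of

$$\xi_j\,\mathbb 1\big\{|\tilde\xi_j|\le L,\ [\![\theta_{j-1}]\!]\le L(1+\|Y\|)\big\}.$$

Burkholder's inequality gives $\mathbb E_m\sup|M'|^4\le C_L\alpha^2(1+\|Y\|)^4$. If $[\![\theta_{j-1}]\!]>L(1+\|Y\|)$, then $1+[\![\theta_{j-1}]\!]\le CM_*$ by (9). Hence (A3) and (A6) give

$$\mathbb E_m\sup|M-M'|^2\le C\alpha\big(\varpi(1/L)+\alpha\big)(1+\|Y\|^2).$$

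Let $\alpha\to0$ and $\Lambda\to\infty$, and then let $L\to\infty$.

For 3), expand $f$ to first order about $(x(t),x(t-\tau))$. By (A2), the remainder is $\mathcal O(\min(e_*,e_*^2))$ whatever the size of $e_*$. Thus $\mathbb E_me$ solves a linear integral equation with forcing $\mathcal O(\alpha)$, and Gronwall's inequality applies.

For 4), note that $\Xi$ solves the linearized integral equation driven by $M$, with zero initial segment. The function $e$ solves the same equation with an additional forcing bounded by

$$C\big(|\eta|+\|Y\|+\min(1,e_*)\big)e_*+C\alpha(\|Y\|+M_*).$$

This is $o(\sqrt\alpha)$ in conditional $L^2$, by 1) and 2). The covariance statement follows from (A3), (A6) and $\mathbb E_m[\![\theta_{j-1}]\!]^2\le C(\|Y\|^2+\alpha)$. ∎

**Lemma 3** *Under (A1)–(A4) and (A5′), for each fixed $\delta>0$,*

$$\overline{\mathbb E}\big[(1+\|Y\|^2+\|Y^+\|^2)\mathbb 1\{\|Y\|>\delta\}\big]\in\mathcal O(\alpha). \tag{10}$$

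*Under (A6), the left side is $o(\alpha)$.*

PROOF Constants in this proof may depend on $\delta$. The map $\Psi_0$ sends bounded sets to relatively compact sets of continuous segments. Hence the attraction in (A4) is uniform on bounded sets. With (A5′), this gives $\rho_0<1$ such that

$$\|\Psi_0^j\phi\|\le\max(\delta,\,C\rho_0^j\|\phi\|)\qquad\text{for all }j\ge0\text{ and }\phi\in\mathcal B. \tag{11}$$

Fix $\rho\in(\rho_0,1)$ and define $b(\phi)=\sup_{j\ge0}\rho^{-j}(\|\Psi_0^j\phi\|-\delta)_+$. Then $b\circ\Psi_0\le\rho b$ and $\|\phi\|\le b(\phi)+\delta$.

Consider the indices $j$ with $C(\rho_0/\rho)^j\le\frac12$. Their terms vanish if $\|\phi\|\le2\delta$, and otherwise they are at most the term $j=0$. So $b$ is a maximum of finitely many Lipschitz functions, and

$$b(Y^+)\le\rho b(Y)+C|\eta|\|Y\|+C\|D\|.$$

Put $B=(b(Y)-\delta)_+$ and $\rho'=(1+\rho)/2$. We have $\rho b-\delta=\rho'(b-\delta)-\frac{1-\rho}2(b+\delta)$ and $b(Y)+\delta\ge c(1+\|Y\|)$. Therefore

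$$B^+\le\rho'B+\big(C\|D\|-c(1+\|Y\|)\big)_+. \tag{12}$$

By Lemma 2, $\mathbb E_m(B^+)^2\le\rho'B^2+C\alpha(1+B^2)$, with $o(\alpha)$ in place of $C\alpha$ under (A6). Thus $\overline{\mathbb E}B^2$ is $\mathcal O(\alpha)$, respectively $o(\alpha)$. On $\{\|Y\|>4\delta\}$ we have $1+\|Y\|^2+\mathbb E_m\|Y^+\|^2\le CB^2$. Replacing $\delta$ by $\delta/4$ completes the proof. ∎

Under (H1)–(H3), take $T$ as in Sec. II and define

$$\gamma=|\mu|+\alpha^{k/(k+1)},\qquad r=\alpha/\gamma,\qquad s=r+\mu_+^{1/k}. \tag{13}$$

Here $\gamma$ will be the relaxation rate and $s$ the size of the squared error. All three quantities tend to zero, and

$$\alpha=o(r),\qquad r\le s,\qquad r^k\le\gamma,\qquad s^k\le C\gamma,\qquad s^k\ge c\gamma\ \text{ if }\mu\ge-\gamma/2. \tag{14}$$

For small $\delta$, let $\mathcal I=\{\|Y\|\le\delta\}$ and $\epsilon=C(\delta+|\eta|)$. Set

$$U=|W(Y)|^2,\qquad W'=W(\Psi_\eta Y),\qquad \zeta=W(Y^+)-W',$$

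$$y=\|(I-P)Y\|,\qquad w=\big(y-|z(Y)|-\sqrt r\big)_+ .$$

The variable $w$ measures by how much the stable modes exceed the critical one.

**Lemma 4** *Assume (A1)–(A3) and (H1)–(H3). On $\mathcal I$, with constants independent of $\delta$,*

$$y^+\le\tfrac14y+\epsilon\|Y\|+C\|D\|,\qquad w^+\le\tfrac12w+\big(C\|D\|-c(\|Y\|+\sqrt r)\big)_+, \tag{15}$$

$$\|Y\|^2\le C(U+r+w^2),\qquad |\zeta|\le C\|D\|,\qquad|\mathbb E_m\zeta|\le C\alpha. \tag{16}$$

*Moreover, $|W'|^2=(1+\vartheta)U+\varrho$, where*

$$|\vartheta-2T(\mu-\ell U^k)|\le\epsilon(|\mu|+U^k),\qquad|\varrho|\le\epsilon(\alpha+\gamma w^2+w^{2k+2}). \tag{17}$$

*If (A6) holds and $\delta\to0$, then, with $\sigma^2=\psi\Sigma\psi^*$ and a constant $b_0\in\mathbb C$,*

$$\mathbb E_m|\zeta|^2=\alpha T\sigma^2+o(\alpha),\qquad\mathbb E_m\zeta^2=\alpha b_0+o(\alpha). \tag{18}$$

PROOF We have $\|\Psi_\eta Y-SY\|\le\epsilon\|Y\|$. This gives the bound on $y^+$, and also $|z(Y^+)|\ge|z(Y)|-\epsilon\|Y\|-C\|D\|$. Subtracting,

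$$y^+-|z(Y^+)|-\sqrt r\le\tfrac12w-\big(\tfrac14y+\tfrac12|z(Y)|+\tfrac12\sqrt r\big)+2\epsilon\|Y\|+C\|D\|.$$

Since $\|Y\|\le y+C|z(Y)|$, (15) follows. The first bound in (16) follows from $|z(Y)|\le\sqrt U+\epsilon\|Y\|$.

Squaring (7) gives

$$\big||W'|^2-U-2TU(\mu-\ell U^k)\big|\le\epsilon\big(|\mu|\|Y\|^2+\|Y\|^{2k+2}\big).$$

Insert the first bound in (16) and use $|\mu|r+r^{k+1}\le2\alpha$. Assigning the terms that contain $U$ to $\vartheta$, and the rest to $\varrho$, gives (17).

The function $W$ is polynomial on the unit ball and has linear growth. Hence, for every $D$, the increment $\zeta$ differs from its linearization at $\Psi_\eta Y$ by $\mathcal O(\|D\|^2)$, and

$$|\zeta-z(D)|\le C\big(\epsilon+\min(1,\|D\|)\big)\|D\|.$$

Parts 1 and 3 of Lemma 2 give the rest of (16). By parts 2 and 4, and by (6),

$$\zeta=\alpha\sum_{j=1}^Ne^{i\omega(N-j)h}\psi\xi_j+o(\sqrt\alpha)$$

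in conditional $L^2$. This gives (18), with $b_0=\psi\Sigma\psi^\top\int_0^Te^{2i\omega t}dt$. ∎

Near the margin the iterates oscillate, with a period of about $N_\omega=\lceil2\pi/(\omega\alpha)\rceil$ steps. Define

$$V_n=\frac1{N_\omega}\sum_{j=0}^{N_\omega-1}|\theta_{n+j}|^2 .$$

When $\sigma^2>0$, let $\Upsilon$ be a random variable on $(0,\infty)$ with density proportional to

$$\exp\left[\frac{2}{\alpha\sigma^2}\Big(\mu u-\frac{\ell\,u^{k+1}}{k+1}\Big)\right]. \tag{19}$$

We write $\mathcal W_1$ for the Wasserstein-1 distance between laws.

**Theorem 1** *Assume (A1)–(A4) and (A5′), and let $(\alpha,\eta)\to0$ in any manner.*

*(a) For each $\varepsilon>0$, $\limsup_n\mathbb P(|\theta_n|>\varepsilon)$ is $\mathcal O(\alpha)$. Under (A6) it is $o(\alpha)$.*

*(b) If the origin is locally exponentially stable for (2), then $\limsup_n\mathbb E[\![\theta_n]\!]^2\in\mathcal O(\alpha)$. If also $f$ is $C^2$ near the origin and (A6) holds, then*

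$$\limsup_{n\to\infty}\Big|\mathbb E\theta_n\theta_n^\top-\alpha\int_0^\infty K(t)\Sigma K(t)^\top dt\Big|\in o(\alpha).$$

*(c) Under (H1)–(H3),*

$$\limsup_{n\to\infty}\mathbb E[\![\theta_n]\!]^2\le Cs=C\Big(\frac{\alpha}{|\mu|+\alpha^{k/(k+1)}}+\mu_+^{1/k}\Big). \tag{20}$$

*If also (A6) holds and $\sigma^2>0$, then $cs\le\mathbb E\Upsilon\le Cs$,*

$$\limsup_{n\to\infty}\mathcal W_1(V_n,\Upsilon)\in o(s), \tag{21}$$

*and*

$$(1-o(1))\,\mathbb E\Upsilon\le\limsup_{n\to\infty}\mathbb E|\theta_n|^2\le(2+o(1))\,\mathbb E\Upsilon. \tag{22}$$

*If $\mathbb E|\theta_n|^2$ converges as $n\to\infty$, its limit is $(1+o(1))\,\mathbb E\Upsilon$.*

PROOF Part (a) follows from Lemma 3.

For (b), local exponential stability and (11) give $\|\Phi_t^0\phi\|\le Ce^{-ct}\|\phi\|$ for all $\phi$. Given $\rho\in(0,1)$, we can therefore choose $T$ so that $\|\Psi_\eta\phi\|\le\rho\|\phi\|$ for small $\eta$. Taking $\rho=\frac12$ and using Lemma 2 gives $\limsup_n\mathbb E[\![\theta_n]\!]^2\le C_0\alpha$.

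For general $\rho$, it follows that $\overline{\mathbb E}|Y^+(0)-D(0)|^2\le\rho^2C_0\alpha$. By Lemmas 2 and 3, $\mathbb E D(0)D(0)^\top=\alpha\int_0^TK\Sigma K^\top dt+o(\alpha)$ for large $m$. The linearization inherits the exponential bound, so $K$ is square integrable. Letting $\rho\to0$ and $T\to\infty$ proves (b).

We prove (c) in four steps.

*Step 1: the upper bound.* Fix a small $\delta$. By (15), Lemma 2 and (10),

$$\overline{\mathbb E}w^2\le C\alpha,\qquad\text{and hence}\qquad\overline{\mathbb E}\big[|\varrho|\mathbb 1_{\mathcal I}\big]\le C\epsilon\alpha. \tag{23}$$

By (17), $\vartheta\le T(2\mu+|\mu|-\frac32\ell U^k)$ on $\mathcal I$. Treat the cases $\mu<-\gamma/2$ and $\mu\ge-\gamma/2$ separately, using (14) in the second. We find a constant $R_0$ such that

$$\vartheta\le-c\gamma-cU^k\qquad\text{on }\mathcal I\cap\{U\ge R_0s\}. \tag{24}$$

Thus $\vartheta U\le-c\gamma U-cU^{k+1}+C\gamma s$ on all of $\mathcal I$. Also, $\mathbb E_mU^+\le|W'|^2+C\alpha$ on $\mathcal I$, by (16). The complement of $\mathcal I$ contributes $\mathcal O(\alpha)$ by (10), and $\alpha\le\gamma s$. So, for large $m$,

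$$\mathbb EU^+\le(1-c\gamma)\mathbb EU-c\,\mathbb E[U^{k+1}\mathbb 1_{\mathcal I}]+C\gamma s. \tag{25}$$

Hence $\overline{\mathbb E}U\le Cs$, and (20) follows from (10), (16) and (23).

From now on, assume (A6) and $\sigma^2>0$. Let $\delta\to0$ so slowly that the left side of (10) is still $o(\alpha)$. Then $\epsilon\to0$, (18) applies, and Step 1 remains valid.

*Step 2: reduction to $U$, and uniform integrability.* By (15) and (20), $\overline{\mathbb E}y^2\le C(\epsilon^2s+\alpha)=o(s)$. On $\mathcal I$, for $n=n_0+mN$ and $0\le j<N_\omega$,

$$\theta_{n+j}=2\operatorname{Re}\big(W(Y)e^{i\omega jh}v\big)+\mathcal O(y+\epsilon\|Y\|+e_*).$$

Since $|v|^2=\frac12$, the squared norm of the first term is at most $2U$, and its average over $j$ is $(1+o(1))U$. Therefore

$$\overline{\mathbb E}|V_n-U|=o(s),\qquad\overline{\mathbb E}|\theta_n|^2\le2\,\overline{\mathbb E}U+o(s). \tag{26}$$

Fix $R\ge2R_0$ and let $g(u)=(\sqrt u-\sqrt{Rs})_+^2$. This function is convex, nondecreasing and 1-Lipschitz, and it vanishes on $[0,Rs]$. By (24), $g(|W'|^2)\le(1-c\gamma)g(U)+|\varrho|$ on $\mathcal I$.

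The function $g(|\cdot|^2)$ on $\mathbb C$ is the squared distance to a disc, so its gradient is 2-Lipschitz. Hence, on $\mathcal I$,

$$\mathbb E_mg(U^+)\le g(|W'|^2)+C\alpha|W'|+\mathbb E_m\big[|\zeta|^2\mathbb 1\{|W'|+|\zeta|>\sqrt{Rs}\}\big].$$

For large $m$, the last term has expectation at most $C\alpha/R+o(\alpha)$. This follows from Markov's inequality for $|W'|^2$ and from part 2 of Lemma 2, since $s/\alpha\to\infty$. With (10) and (23), we obtain $\overline{\mathbb E}g(U)\le(C/R+o(1))\alpha/\gamma$. Thus

$$\overline{\mathbb E}\big[U\mathbb 1\{U>4Rs\}\big]\le(C/R+o(1))\,s. \tag{27}$$

*Step 3: the iterates avoid an unstable origin.* Suppose that $\mu/\gamma\to1$. We claim that, for every $q>0$,

$$\limsup_m\mathbb P(U\le qs)\le C\sqrt{q+r/s}. \tag{28}$$

Let $L=1+4\sigma^2$ and $G(x)=(L+|x|^2)^{-1/2}$ for $x\in\mathbb C$. Put $x=W(Y)/\sqrt r$, $x'=W'/\sqrt r$ and $u=|x|^2$, and define

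$$J=G(x)+w/\sqrt r .$$

First work on $\mathcal I\cap\{w\le4\sqrt r\}$. There (14) and (17) give $\varrho/r=o(\gamma)$, $\vartheta=o(1)$ and $\vartheta\ge T\gamma-CU^k$. Hence

$$G(x')\le G(x)\Big[1-\frac{T\gamma u}{2(L+u)}+CU^k+o(\gamma)\Big].$$

For an increment $\upsilon\in\mathbb C$, direct differentiation gives $|\nabla G|\le G$ and

$$\tfrac12\operatorname{Hess}G(x)[\upsilon,\upsilon]\le G(x)\,|\upsilon|^2\,\frac{u-L/2}{(L+u)^2}.$$

The second-order Taylor remainder is at most $CG(x)\min(|\upsilon|^2,|\upsilon|^3)$. Indeed, the derivatives of $G$ up to order three are $\mathcal O(G)$, and $G(x+\upsilon)\le(1+|\upsilon|)G(x)$.

Apply this expansion at $x'$ with $\upsilon=\zeta/\sqrt r$. By (16), (18) and part 2 of Lemma 2,

$$\mathbb E_mG(x^+)\le G(x)\Big[1-T\gamma\Big(\frac{u}{2(L+u)}-\sigma^2\frac{u-L/2}{(L+u)^2}\Big)+CU^k+o(\gamma)\Big].$$

The inner parenthesis is at least $\frac{u}{4(L+u)}+\frac{\sigma^2L}{2(L+u)^2}$, which is bounded below by a positive constant.

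Next, on all of $\mathcal I$, (15) and part 2 of Lemma 2 give

$$\frac{\mathbb E_mw^+}{\sqrt r}\le\frac{w}{2\sqrt r}+\frac{o(\alpha)}{\sqrt r(\|Y\|+\sqrt r)}\le\frac w{2\sqrt r}+o(\gamma)G(x).$$

If $w>4\sqrt r$, we simply use $G(x^+)\le1\le w/(4\sqrt r)$. Since $G(x)\le\sqrt{r/U}$, in both cases

$$\mathbb E_mJ^+\le(1-c\gamma)J+C\sqrt r\,U^{k-1/2}\qquad\text{on }\mathcal I.$$

The complement of $\mathcal I$ contributes $\mathcal O(\alpha/\sqrt r)=\mathcal O(\gamma\sqrt r)$. We also have $U^{k-1/2}\le s^{k-1/2}+s^{-3/2}U^{k+1}$. Adding a sufficiently large multiple $C_1\sqrt r\,s^{-3/2}$ of (25) cancels the term in $U^{k+1}$. For $\tilde J=J+C_1\sqrt r\,s^{-3/2}U$ and large $m$, this leaves

$$\mathbb E\tilde J^+\le(1-c\gamma)\mathbb E\tilde J+C\gamma\sqrt{r/s}.$$

Thus $\overline{\mathbb E}G(x)\le C\sqrt{r/s}$, and Markov's inequality gives (28).

*Step 4: the limiting law.* It suffices to prove (21) along subsequences on which

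$$\mu/\gamma\to\beta_0,\qquad\ell s^k/\gamma\to\beta_1,\qquad\sigma^2r/s\to\beta_2 .$$

By (13) and (14), there are two cases.

- (I) $\beta_2>0$, and either $\beta_1>0$ or $\beta_0<0$.
- (II) $\beta_2=0$, $\beta_0=1$ and $\beta_1=\ell$.

For each instance, choose any offset $n_0$ and any $m_*$ so large that the preceding long-run estimates hold for all $m\ge m_*-\gamma^{-2}$. Put $Z_m=W(Y_m)/\sqrt s$. On $\mathbb C=\mathbb R^2$, let

$$\mathcal LG=(\beta_0-\beta_1|x|^{2k})\,x\cdot\nabla G+\tfrac{\beta_2}{4}\nabla^2G,$$

where $\nabla^2$ is the Laplacian.

Let $G(x)=g(|x|^2)$ be smooth and compactly supported. The difference $g((1+\vartheta)U/s)-g(U/s)$ vanishes unless $U\le Cs$, and in that case $\vartheta=\mathcal O(\gamma)$. By (23), the term $\varrho$ contributes $o(\alpha/s)=o(\gamma)$ in expectation. So (17) determines $G(W'/\sqrt s)-G(Z_m)$ up to an error $o(\gamma)$ in $L^1$.

Now expand $G$ to second order in $\zeta/\sqrt s$. The linear term has mean $\mathcal O(\alpha/\sqrt s)=o(\gamma)$, and the remainder is $o(\gamma)$ by part 2 of Lemma 2. The quadratic term is given by (18). Both $W'/\sqrt s-\chi Z_m$ and $Z_{m+1}-\chi Z_m$ tend to zero in probability. Using (10) off $\mathcal I$, we obtain

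$$\mathbb EG(Z_{m+1})-\mathbb EG(Z_m)=T\gamma\,\mathbb E\mathcal LG(Z_m)+\frac\alpha s\operatorname{Re}(b_0H_m)+o(\gamma), \tag{29}$$

where $H_m=\mathbb E[g''(|Z_m|^2)\bar Z_m^2]$.

Moreover, $H_{m+1}=\chi^{-2}H_m+o(1)$ and $\chi^2\ne1$. A sum of $\mathcal O(1/\gamma)$ consecutive $H_m$ is therefore $o(1/\gamma)$. Since $\alpha/s\le\gamma$, the middle term of (29) vanishes in the limit when summed over such a range.

For $t\le0$, consider the law of $Z_{m_*+\lfloor t/(T\gamma)\rfloor}$ after an independent uniform rotation. These laws have bounded second moments by Step 1. The operator $\mathcal L$ commutes with rotations, so (29) controls their integrals against every function in $C_c^\infty$. In particular, these integrals are asymptotically equicontinuous in $t$. Along a further subsequence, the laws converge to a weakly continuous family $(\nu_t)_{t\le0}$ of probability measures, with bounded second moments and

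$$\nu_t(G)-\nu_{t_0}(G)=\int_{t_0}^t\nu_{t'}(\mathcal LG)\,dt',\qquad G\in C_c^\infty(\mathbb R^2). \tag{30}$$

Summing (25) over $m$ and applying Fatou's lemma gives $\beta_1\int_{t_0}^0\nu_t(|x|^{2k+2})\,dt<\infty$.

We now use the superposition principle [19, Thm. 2.5]. It states that a weakly continuous probability solution of (30), for which the coefficients of $\mathcal L$ are integrable against $\nu_t\,dt$, consists of the marginals of a solution of the martingale problem for $\mathcal L$. Hence $\nu_0$ is the law at time $0$ of the unique solution of

$$dZ=(\beta_0-\beta_1|Z|^{2k})Z\,dt+\sqrt{\beta_2/2}\;d\mathsf B,\qquad Z(t_0)\sim\nu_{t_0},$$

where $\mathsf B$ is a planar Brownian motion. We let $t_0\to-\infty$.

In case (I), this is a nondegenerate gradient diffusion with $\mathcal L|x|^2\le C-c|x|^2$. Its law converges to its Gibbs measure, uniformly over compact sets of starting points [20]. The family $(\nu_t)$ is tight, so $\nu_0$ is the Gibbs measure. Under it, $|Z|^2$ has density proportional to

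$$\exp\Big[\frac2{\beta_2}\Big(\beta_0u-\frac{\beta_1u^{k+1}}{k+1}\Big)\Big]. \tag{31}$$

In case (II), the equation is deterministic, and $|Z|^2\to\ell^{-1/k}$ uniformly over compact sets of nonzero starting points. By (28), $\nu_t(|x|^2<q)\le C\sqrt q$ for every $t$. Hence $|Z|^2=\ell^{-1/k}$ almost surely under $\nu_0$.

The density of $\Upsilon/s$ is exactly (31) with the prelimit values of $\beta_0,\beta_1,\beta_2$. So $\Upsilon/s$ converges in $\mathcal W_1$ to the same limit, by dominated convergence in case (I) and by Laplace's method in case (II). The limit has a finite positive mean, which gives $cs\le\mathbb E\Upsilon\le Cs$.

By (27), the weak convergence of $U_{m_*}/s$ also holds in $\mathcal W_1$. Since $n_0$ and the large index $m_*$ were arbitrary, (26) yields (21). The remaining statements follow from (21), (26) and the fact that $\mathbb EV_n$ is an average of the $\mathbb E|\theta_{n+j}|^2$. ∎

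**Remark 3** Evaluating the mean of (19) gives

$$\mathbb E\Upsilon\sim\begin{cases}\dfrac{\alpha\sigma^2}{2|\mu|}, & \mu\,\alpha^{-k/(k+1)}\to-\infty,\\[2ex] \dfrac{\Gamma(\frac2{k+1})}{\Gamma(\frac1{k+1})}\Big(\dfrac{(k+1)\alpha\sigma^2}{2\ell}\Big)^{1/(k+1)}, & \mu\,\alpha^{-k/(k+1)}\to0,\\[2ex] (\mu/\ell)^{1/k}, & \mu\,\alpha^{-k/(k+1)}\to+\infty.\end{cases}$$

In particular, under the hypotheses of (22), the first bound in (3) always fails at $\alpha d=\tau$. For $k=1$ and a given step size, the transition is spread over a range of delays of width of order $\sqrt d$.

## IV. An Application

Consider delayed stochastic gradient descent, $f(\theta,\theta')=-\nabla F(\theta')$, where $\nabla F$ is Lipschitz and $F\ge F(0)=0$. Theorem 1(c) requires global stability exactly at the margin. We verify it by the frequency method of Popov and Halanay [21].

### A. Stability at the margin

**Proposition 1** *Let $\kappa>0$ and $Q(x)=\langle\nabla F(x),x\rangle-|\nabla F(x)|^2/\kappa$. Suppose that $Q(x)>0$ for $x\ne0$ and that $\liminf_{|x|\to\infty}Q(x)/|x|^2>0$. Then (A4) and (A5′) hold for $\tau=\pi/(2\kappa)$.*

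PROOF Rescale so that $\kappa=1$. We first show that

$$\frac{\sin u}{u}\le\frac2\pi+\frac4{\pi^2}\cos u\qquad\text{for all }u>0. \tag{32}$$

For $0<t<1$ and $0<u<\pi$, the derivative of $\cos(tu)$ with respect to $\cos u$ is $t\sin(tu)/\sin u$. This increases with $u$, because $u\cot u$ decreases. Hence $\sin u/u=\int_0^1\cos(tu)\,dt$ is a concave function of $\cos u$ on this range, and (32) is its tangent bound at $u=\pi/2$. For $u\ge\pi$, the left side is at most $1/(2\pi)<2/\pi-4/\pi^2$.

Let $x$ solve (2) with $x_0=\phi$, and fix $t\ge\tau$. Put $q=\nabla F(x)$ on $[0,t]$ and $q=0$ elsewhere. For $\tau\le t'\le t+\tau$ we have $x(t')=x(\tau)-\int_0^{t'-\tau}q$. Substituting this and symmetrizing the double integral gives

$$\int_0^t\langle q,x\rangle=-\tfrac12|x(t+\tau)|^2+\tfrac12\iint_{|t'-t''|\le\tau}\langle q(t'),q(t'')\rangle+\mathcal O(\|\phi\|^2).$$

The middle term has Fourier multiplier $\sin(\nu\tau)/\nu$, which is at most $1+\frac2\pi\cos(\nu\tau)$ by (32). By Plancherel's theorem, this term is at most

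$$\int_0^t|q|^2+\frac2\pi\int_\tau^t\langle q(t'),q(t'-\tau)\rangle\,dt'=\int_0^t|q|^2+\frac2\pi\big[F(x(\tau))-F(x(t))\big].$$

Therefore

$$\tfrac12|x(t+\tau)|^2+\int_0^tQ(x(t'))\,dt'\le C\|\phi\|^2. \tag{33}$$

So $\sup|x|\le C_1\|\phi\|$, and $x$ is $C\|\phi\|$-Lipschitz on $[0,\infty)$. Barbalat's lemma gives $Q(x(t))\to0$, and hence $x(t)\to0$. This proves (A4).

Suppose that $\|x_{T_1}\|>\|\phi\|/2$. Then every earlier segment has norm above $\|\phi\|/(2C_1)$. Each interval of length $\tau$ in $[0,T_1]$ thus contains a subinterval of fixed length on which $|x|\ge\|\phi\|/(4C_1)$. For large $\|\phi\|$, it follows that $\int_0^{T_1}Q(x)\ge cT_1\|\phi\|^2$. This contradicts (33) when $T_1$ is large, which proves (A5′). ∎

Suppose in addition that $F$ is smooth near the origin, and that $\operatorname{Hess}F(0)$ is positive definite with simple largest eigenvalue $\kappa$. Then (H1) and (H2) hold with $\omega=\kappa$.

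### B. Every exponent occurs

**Example 2** For an integer $k\ge1$, let $p=1$ and

$$F'(\theta)=\theta\big(1-\varsigma(\theta)\big),\qquad\varsigma(\theta)=\frac{\theta^{2k}}{2(1+\theta^{2k})}.$$

Take i.i.d. $\mathcal N(0,\Sigma)$ noise with $\Sigma>0$, and uniformly bounded initial data. Here $Q=\theta^2\varsigma(1-\varsigma)$ for $\kappa=1$, so Proposition 1 applies with $\tau=\pi/2$. We have $\omega=1$, $v=1/\sqrt2$ and $\psi=\sqrt2/(1+i\pi/2)$.

On the center manifold, $x(t-\tau)=(-iz+i\bar z)/\sqrt2$ to leading order. The first nonlinear term of $f$ is $\frac12x(t-\tau)^{2k+1}$. Reading off the coefficient of $z|z|^{2k}$ in (6) gives

$$a=\frac{2\pi}{4+\pi^2},\qquad\ell=\frac{a}{2^{k+1}}\binom{2k+1}{k},\qquad\sigma^2=\frac{4a\Sigma}{\pi}.$$

All hypotheses of Theorem 1(c) hold. At $\alpha d=\pi/2$, the mean-square error therefore has exact order $\alpha^{1/(k+1)}$. For $k=1$, Remark 3 gives (4).

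Because the noise is Gaussian, (9) and (12) bound every moment of $[\![\theta_n]\!]$, uniformly in $n$ and in small $\alpha$. So assumption (A5) of [3] holds as well. As $k$ is arbitrary, the assumptions of [3] imply no mean-square bound $\mathcal O(\alpha^q)$ with a universal exponent $q>0$.

## V. Conclusion

The mean-square error of delayed stochastic approximation is $\mathcal O(\alpha)$ where the DDE is exponentially stable. Near a simple Hopf boundary it is governed by the single density (19), on both sides of the boundary and at every ratio of step size to distance.

Some cases remain open. We have not treated boundaries with several critical pairs, or boundaries at which all Lyapunov coefficients vanish. For a single iterate whose second moment does not converge, (22) determines the constant only within a factor of two. Closing this gap would require control of the phase of the oscillation.
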